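\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\df}{def}

\title{The Limits of Acceleration in Distributed Optimization:\\ Smoothness versus Message Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many communication rounds a network needs to minimize an average of convex functions on $\R^d$ with $p+1$ bounded derivatives, when local computation is free and messages have $d^b$ bits. In high dimension, the best deterministic rate after $N$ rounds is $N^{-(3q+1)/2}$, where $q=\min\{p,2\lfloor b/2\rfloor+1\}$. For arbitrarily smooth functions, the rate therefore jumps from $N^{-2}$ to $N^{-5},N^{-8},\dots$ at the message sizes $d^2,d^4,\dots$, and does not improve in between. The lower bound makes no assumption on the content of the messages. It extends to randomized methods when $\lfloor b\rfloor$ is even, which covers messages of the size of a Hessian.
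\end{abstract}

\section{Introduction}
In distributed optimization, communication is often far more expensive than local work. Dual methods take this to its limit: each node solves its subproblems exactly, and only communication rounds are counted \cite{scaman,uribe}. In this model, Zhang, Uribe, Mokhtari and Jadbabaie \cite{source}, building on \cite{direct}, used high-order smoothness to obtain acceleration. For local functions with $s+2$ derivatives, they discretize the heavy-ball ODE of the dual problem by an integrator of order $s$, and the squared error decays as $N^{-2s/(s+1)}$. This exponent grows with the smoothness but never passes $2$. On a single machine the same smoothness is worth much more, since tensor methods of order $p$ converge as $N^{-(3p+1)/2}$. Sending a derivative tensor over a network is costly. However, a node that knows its whole function may compress it in any way it likes. This raises the question of how much acceleration smoothness can provide for a given message size.

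Our main result answers this question for every smoothness order and every polynomial message size. Let the local functions be $\mu$-strongly convex, where $\mu=0$ is allowed, with $p+1$ bounded derivatives. Let messages have $d^b$ bits. In sufficiently high dimension, the number of rounds that a deterministic method needs for accuracy $\eps$ on networks of diameter $D$ is, up to logarithmic factors,
\begin{equation}\label{eq:main}
D\,(\eps+\mu)^{-\frac{2}{3q+1}},\qquad q=\min\{p,\;2\lfloor b/2\rfloor+1\}.
\end{equation}
The dependence on $b$ is a staircase; see Table~\ref{tab}. For instance, messages of $d^2$ bits give the rate $N^{-5}$ as soon as $p\ge3$. Messages of $d^{3.99}$ bits give no better exponent, whatever they contain and however smooth the functions are.

The main contribution is the lower bound. For even $r$, we construct convex polynomials of degree $r$, with dimension-free derivative bounds, that store a graph with nearly $d^{r-1}$ edges. Each vertex carries a label of nearly $d$ bits. Such a polynomial holds nearly $d^r$ bits, which is about as many as it has coefficients. When two of them are added, their edges connect wherever the labels agree, and an approximate minimizer reveals the end of a hidden path. An adversary argument shows that, with fewer bits than this, each exchange can follow the path for only logarithmically many steps.

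Section~\ref{sec:problem} defines the communication model. Sections~\ref{sec:prox} and~\ref{sec:alg} develop a method that attains \eqref{eq:main} with finite messages. Section~\ref{sec:hard} builds the hard instances, Section~\ref{sec:conv} states and proves the main theorem, and Section~\ref{sec:concl} lists what remains unresolved.

\vspace{2mm}
\noindent\textbf{Related work.}
The round lower bounds of \cite{as,scaman} restrict how nodes form their iterates. Arjevani and Shamir \cite{as} also prove an unrestricted bound for one round and fewer than $d^2/128$ bits, and they ask for unrestricted bounds for many rounds. The bounds of \cite{tl,ak} count total bits and are nearly linear in $d$. Bandwidth constraints are studied in a different model in \cite{tyurin}. For a centralized oracle of order $p$, the exponent $(3p+1)/2$ is attained in \cite{ms,gasnikov} and shown to be optimal in \cite{ass,garg}. Nesterov \cite{search} and Ahookhosh and Nesterov \cite{an} attain it with derivatives of order at most $2\lfloor p/2\rfloor$; see also \cite{superfast}. Our upper bound is a finite-precision version of their proximal scheme with segment search. Its inner solver follows the iterative refinement of \cite{akps}. Oracle lower bounds do not apply to arbitrary messages, and we know of no earlier work that locates the thresholds $d^4,d^6,\dots$ or determines the rates between them. In the extreme cases $b<2$ and $q=p$, which the same proof covers, \eqref{eq:main} agrees with the exponents known from restricted models.

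The lower bound uses several known ideas. These are chain functions \cite{nesterov,ass}, the alternating assignment of their links \cite{as}, links that vanish near zero \cite{ws}, pointer chasing \cite{nw}, and the simulation of a network by two parties \cite{ndp}. The adversary in Lemma~\ref{lem:det} adapts the projection technique of lifting theorems \cite{rm,lm}. The scale $d^{r-1}$ also appears in the concentration of sums of rank-one tensors \cite{acs}.

\begin{table}[t]
\centering
\begin{tabular}{c|ccccccc}
\toprule
Message size $d^b$ & $p=1$ & $p=2$ & $p=3$ & $p=4$ & $p=5$ & $p=6$ & $p\ge7$\\
\midrule
$1\le b<2$ & 2 & 2 & 2 & 2 & 2 & 2 & 2\\
$2\le b<4$ & 2 & 7/2 & 5 & 5 & 5 & 5 & 5\\
$4\le b<6$ & 2 & 7/2 & 5 & 13/2 & 8 & 8 & 8\\
$6\le b<8$ & 2 & 7/2 & 5 & 13/2 & 8 & 19/2 & 11\\
\bottomrule
\end{tabular}
\vspace{1mm}
\caption{The optimal exponent $\alpha$ in the deterministic rate $N^{-\alpha}$ for convex problems.}
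\label{tab}
\end{table}

\vspace{2mm}
\noindent\textbf{Notation.}
Vectors carry the Euclidean norm, and $\B$ is the closed unit ball of $\R^d$. We set $\|\nabla^jf(x)\|=\max_{u\in\B}|\nabla^jf(x)[u]^j|$ and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that depend only on $p$ and $b$ and may change from line to line. Constants in $O(\cdot)$ have the same dependence.

\section{Problem Formulation}\label{sec:problem}
A network $\mathcal G$ has $n\ge2$ nodes, and node $i$ holds a function $f_i:\R^d\to\R$. The nodes must solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Fix an integer $p\ge1$, a real number $b\ge1$, a modulus $\mu\in[0,1]$ and an accuracy $\eps\in(0,1/2]$. These parameters and the graph are known to all nodes.

\begin{assumption}\label{a:graph}
The network is fixed, undirected and connected, with diameter $D$.
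\end{assumption}
\begin{assumption}\label{a:convex}
Each $f_i$ is $\mu$-strongly convex, and $f$ has a minimizer $x^*\in\B$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Each $f_i$ is of class $C^{p+1}$, and $\|\nabla^jf_i(x)\|\le1$ for $1\le j\le p+1$ and $\|x\|\le3$.
\end{assumption}

\begin{definition}
In each round of a \emph{protocol}, every node sends each neighbor a string of $\lfloor d^b\rfloor$ bits. The string is an arbitrary function of the node's own $f_i$ and the strings it has received. After $N$ rounds, node $i$ outputs a point $x_i$ based on the same information. The protocol \emph{solves} \eqref{eq:problem} if $\max_if(x_i)-f(x^*)\le\eps$ for all functions satisfying Assumptions~\ref{a:convex} and~\ref{a:smooth}. A randomized protocol may use shared random bits and must succeed with probability at least $2/3$ on each instance.
\end{definition}

Throughout, we write
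\[
q=\min\{p,\,2\lfloor b/2\rfloor+1\},\qquad r=q+1,\qquad K=(\eps+\mu)^{-2/(3q+1)}.
\]
Every even integer $j\le q$ satisfies $j\le b$. If $q<p$, then $r$ is even and $b<r$.

\section{Proximal Representation}\label{sec:prox}
For $y\in\B$, define
\[
\phi_y(x)=f(x)+\tfrac1r\|x-y\|^r,\qquad x_y=\arg\min_{x\in\B}\phi_y(x),\qquad g_y=\|y-x_y\|^{q-1}(y-x_y).
\]
The function $\|\cdot\|^r$ has a Lipschitz $q$th derivative, and it is uniformly convex of degree $r$ \cite[Lemma 4.2.3]{nesterov}. Hence
\begin{equation}\label{eq:uc}
\beta(u):=\phi_y(x+u)-\phi_y(x)-\ip{\nabla\phi_y(x),u}\ge c\|u\|^r .
\end{equation}
In particular, $\phi_y(x)-\phi_y(x_y)\ge c\|x-x_y\|^r$ on $\B$. Since $\phi_y(x)$ is $C$-Lipschitz in $y$ for $x,y\in\B$, this gives
\begin{equation}\label{eq:holder}
\|x_y-x_{y'}\|+\|g_y-g_{y'}\|\le C\|y-y'\|^{1/r}.
\end{equation}
Optimality of $x_y$ means that $\ip{\nabla f(x_y)-g_y,w-x_y}\ge0$ for $w\in\B$. By convexity and the identity $\ip{g_y,y-x_y}=\|g_y\|^{r/q}$,
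\begin{equation}\label{eq:prox}
f(w)\ge f(x_y)+\ip{g_y,w-y}+\|g_y\|^{r/q}\qquad(w\in\B).
\end{equation}
The next lemma shows that derivatives of even order determine $\beta$ up to a constant factor.

\begin{lemma}\label{lem:even}
There is a constant $\Gamma\ge1$ such that, for $x,y\in\B$ and $\|u\|\le2$,
\[
G(u)/\Gamma\le\beta(u)\le\Gamma G(u),\qquad\text{where}\quad G(u)=\|u\|^r+\sum_{2\le j\le q,\ j\ \mathrm{even}}|\nabla^j\phi_y(x)[u]^j|.
\]
\end{lemma}
\begin{proof}
For $|t|\le1$, Taylor's formula gives $\beta(tu)=\sum_{j=2}^qc_jt^j+O(\|u\|^r)$ with $c_j=\nabla^j\phi_y(x)[u]^j/j!$. The odd terms cancel in $\beta(u)+\beta(-u)$, and $\beta(-u)\ge0$. This proves the upper bound. For $t\in[0,1]$, convexity gives $0\le\beta(tu)\le\beta(u)$. By \eqref{eq:uc}, the polynomial $\sum_jc_jt^j$ is therefore bounded in absolute value by $C\beta(u)$ on $[0,1]$. All norms on polynomials of degree at most $q$ are equivalent, so $|c_j|\le C\beta(u)$. Together with \eqref{eq:uc}, this proves the lower bound.
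\end{proof}

\section{Algorithm}\label{sec:alg}
\subsection{Derivative queries}
Fix a root and a spanning tree of depth at most $D$. In a \emph{query} of precision $\delta_0\le1/2$, the root broadcasts a rounded copy of a point $x\in\B$. The nodes then sum, along the tree, rounded copies of their gradients and of their derivatives of even order at most $q$. These objects have $O(d^b)$ entries in total. With $O(\log(nd/\delta_0))$ bits per entry, the root learns the corresponding derivatives of $f$ at $x$ to within $\delta_0$ in norm. A query thus takes $O(D\log(nd/\delta_0))$ rounds.

\subsection{Proximal steps with segment search}
\begin{lemma}\label{lem:search}
Given $x,z\in\B$ and $\delta\in(0,1/2]$, the root can use $O(\log^2(1/\delta))$ queries of precision $c\delta^r$ to find $x'\in\B$ and $g\in\R^d$ such that
\begin{align}
f(x')&\le f(x)-\|g\|^{r/q}+C\delta,\label{eq:descent}\\
f(x')-f(x^*)&\le\ip{g,z-x^*}+C\delta.\label{eq:couple}
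\end{align}
\end{lemma}
\begin{proof}
We first approximate $x_y$ for a given $y$. At a current point $w\in\B$, define $\beta$ and $G$ with base point $w$. The root queries $w$ and minimizes its approximation of the model
\[
\ip{\nabla\phi_y(w),u}+\Gamma G(u)\qquad\text{subject to } w+u\in\B .
\]
It then moves to $w+u$. The model is known to within $C\delta_0$, and by Lemma~\ref{lem:even} it bounds $\phi_y(w+u)-\phi_y(w)$ from above. Put $u^*=x_y-w$, $e=\phi_y(w)-\phi_y(x_y)$ and $t=\Gamma^{-2}$. Since $G(tu^*)\le t^2G(u^*)$, the model at $tu^*$ is at most
\[
-te-t\beta(u^*)+\Gamma^2t^2\beta(u^*)=-te .
\]
The new gap is thus at most $(1-t)e+C\delta_0$. With $\delta_0=c\delta^r$, uniform convexity shows that $O(\log(1/\delta))$ steps give $x_y$ to within $\delta$. They also give $g_y$ to within $C\delta$.

Next let $y(\alpha)=x+\alpha(z-x)$ and $\psi(\alpha)=\ip{g_{y(\alpha)},z-x}$. Bisect the interval $[\alpha_-,\alpha_+]$, starting from $[0,1]$. Move the left end to the midpoint if the estimate of $\psi$ there is negative, and move the right end otherwise. This maintains
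\[
\alpha_-\psi(\alpha_-)\le C\delta,\qquad(1-\alpha_+)\psi(\alpha_+)\ge-C\delta .
\]
Stop when $\alpha_+-\alpha_-\le\delta^r$, and set $y=y(\alpha_-)$. By \eqref{eq:holder}, both $\ip{g_y,x-y}$ and $\ip{g_y,z-y}$ are at least $-C\delta$. Applying \eqref{eq:prox} at $x$ and at $x^*$ gives \eqref{eq:descent} and \eqref{eq:couple} for the pair $(x_y,g_y)$. Replacing this pair by its approximation $(x',g)$ changes each term by $O(\delta)$.
\end{proof}

\subsection{The distributed method}
Algorithm~\ref{alg} couples these steps with normalized gradient steps. It restarts each time the error bound is halved. We write $\Pi_\B$ for the projection onto $\B$, and we read $g/\|g\|$ as $0$ if $g=0$.

\begin{algorithm}[ht]
\caption{Distributed optimization with gradients and even-order derivatives}\label{alg}
\begin{algorithmic}[1]
\State The root sets $x=0$, $J=\lceil CK\rceil$ and $\delta=c\eps/J$
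\For{$\eta=1,\frac12,\frac14,\dots$, as long as $\eta>\eps/2$}
\State $x_0=z_0=x$, \ $\rho=\min\{2,\sqrt{2\eta/\mu}\}$ \Comment{$\rho=2$ if $\mu=0$}
\For{$t=0,\dots,J-1$}
\State Obtain $(x_{t+1},g_t)$ from $(x_t,z_t)$ by Lemma~\ref{lem:search}
\State $z_{t+1}=\Pi_\B\big(z_t-\rho J^{-1/2}g_t/\|g_t\|\big)$
\EndFor
\State $x=x_J$
\EndFor
\State Broadcast $x$, rounded to within $\eps/2$, as the output of all nodes
\end{algorithmic}
\end{algorithm}

\begin{remark}
The model minimized in Lemma~\ref{lem:search} need not be convex. Minimizing it uses no communication, and we make no claim about its computational cost.
\end{remark}

\section{Hard Instances}\label{sec:hard}
Fix constants $\gamma\in(0,1/10)$ and $\omega>0$ such that
\begin{equation}\label{eq:omega}
\omega+4\gamma\le q\qquad\text{if } q<p.
\end{equation}
They will be chosen in terms of $p$ and $b$. Set
\[
\tau=d^{-\gamma},\quad\theta=d^{-3\gamma},\quad\ell=\lfloor d^{1-7\gamma}\rfloor,\quad h=\lfloor\omega\log_2d\rfloor,\quad W=2^h .
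\]
In this section $d$ is large, and $k\ge1$ is an integer bounded by a sufficiently small fixed power of $d$. Each polynomial in $k$ and $\log d$ that occurs below is then $o(d^{\gamma/2})$. All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in $k$.

\subsection{Convex polynomials that store a graph}
Let $V$ consist of layers $0,\dots,k$, each a copy of $\{0,1\}^h$. Let $\Sigma=\mathbb Z/2^\ell\mathbb Z$ be the set of labels. For each $v\in V$ and $\alpha\in\Sigma$, draw an independent \emph{codeword} $\xi_{v,\alpha}\sim\mathcal N(0,I/d)$. With probability $1-o(1)$, all pairs of codewords satisfy
\begin{equation}\label{eq:orth}
|\ip{\xi,\xi'}-\mathbf 1_{\xi=\xi'}|\le\theta .
\end{equation}
Indeed, there are $\exp(O(d^{1-7\gamma}))$ pairs, and each fails with probability at most $2\exp(-cd^{1-6\gamma})$. By Gershgorin's theorem, \eqref{eq:orth} implies
\begin{equation}\label{eq:bessel}
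\sum_{\xi\in X}\ip{\xi,y}^2\le2\|y\|^2\qquad\text{for every set $X$ of at most $1/\theta$ codewords.}
\end{equation}

An \emph{input} is a pair $(E,a)$, where $E$ is a union of two matchings on $V$ and $a\in\Sigma^V$. An edge $e=uv$ of $E$ \emph{uses} the codewords $\xi_{u,a_u}$ and $\xi_{v,a_v}$, and $w_e$ denotes their difference. A set $X$ of at most $4k$ codewords is \emph{closed} for the input if every edge has both or neither of its codewords in $X$. For such a set, \eqref{eq:orth} shows that
\begin{equation}\label{eq:test}
x_X=\frac1{16\sqrt k}\sum_{\xi\in X}\xi\qquad\text{satisfies}\qquad\|x_X\|^2\le\tfrac1{64}+o(1),\quad\max_{e\in E}|\ip{w_e,x_X}|\le\sqrt k\,\theta\le\tau .
\end{equation}

\begin{definition}
An input is \emph{realizable} if there is a convex $C^\infty$ function $P$ on $\R^d$ with $P(0)=0$ such that, for a fixed constant $C_1$:
\begin{enumerate}
\item[(P1)] $\|\nabla^jP(x)\|\le C_1$ for $1\le j\le p+1$ and $\|x\|\le3$;
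\item[(P2)] $P(x)\ge\sum_{e\in E}(|\ip{w_e,x}|-3\tau)_+^r-C_1\tau$ for $x\in\B$;
\item[(P3)] $P(x_X)\le C_1\tau$ for every closed set $X$.
\end{enumerate}
If $q<p$, we also require $P$ to be a homogeneous polynomial of degree $r$.
\end{definition}

\begin{lemma}\label{lem:real}
For a suitable $C_1$, each fixed input is realizable with probability $1-o(1)$ over the codewords, uniformly in the input.
\end{lemma}
\begin{proof}
Suppose first that \eqref{eq:orth} holds. Each vertex meets at most two edges. By \eqref{eq:bessel}, every set of at most $1/(2\theta)$ edges therefore satisfies $\sum_e\ip{w_e,y}^2\le8\|y\|^2$. For $\|x\|\le3$, let $E(x)=\{e:|\ip{w_e,x}|\ge\tau\}$. This set has at most $72/\tau^2$ elements. Otherwise a subset of size $\lfloor72/\tau^2\rfloor+1\le1/(2\theta)$ would violate the last bound at $y=x$. Since $r\ge2$, we conclude that
\begin{equation}\label{eq:active}
\sum_{e\in E(x)}|\ip{w_e,y}|^r\le8^{r/2}\|y\|^r\qquad(\|x\|\le3,\ y\in\R^d).
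\end{equation}

\emph{Case 1: $q=p$.} Let $\chi$ be the convolution of $(|t|-2\tau)_+^r$ with a smooth probability density supported on $[-\tau,\tau]$. Then $\chi$ is smooth and convex, and it vanishes on $[-\tau,\tau]$. Moreover, $\chi(t)\ge(|t|-3\tau)_+^r$ and $|\chi^{(j)}(t)|\le r!\,|t|^{r-j}$ for $j\le r$. Take $P(x)=\sum_e\chi(\ip{w_e,x})$. Property (P2) is immediate, and (P3) follows from \eqref{eq:test}. For $j\le r=p+1$,
\[
|\nabla^jP(x)[y]^j|\le r!\sum_{e\in E(x)}|\ip{w_e,x}|^{r-j}|\ip{w_e,y}|^j .
\]
H\"older's inequality and \eqref{eq:active} give (P1).

\emph{Case 2: $q<p$ and $r\ge4$.} Here $r$ is even, and \eqref{eq:omega} gives $|E|\le|V|\le M:=d^{r-1-3\gamma}$. Put
\[
Q(x)=\sum_{e\in E}\ip{w_e,x}^r,\qquad\text{so that}\quad\Ex Q(x)=m\|x\|^r
\]
for a number $m\le CMd^{-r/2}$. This number can be as large as a positive power of $d$. We show that almost all of the mean can be subtracted without losing convexity. Within each of the two matchings, the vectors $w_e$ are independent with law $\mathcal N(0,2I/d)$. We apply each tail bound below to the two matchings separately.

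For fixed unit vectors $x,y$, the quantity $\nabla^2Q(x)[y]^2$ is the sum of the terms $r(r-1)\ip{w_e,x}^{r-2}\ip{w_e,y}^2$. They are nonnegative and have second moments at most $Cd^{-r}$. Independent nonnegative variables $Y_e$ satisfy
\[
\Pr\Big[\sum_eY_e\le\sum_e\Ex Y_e-t\Big]\le\exp\Big(-\frac{t^2}{2\sum_e\Ex Y_e^2}\Big),
\]
by Chernoff's method and the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$. Since $\tau^2d^r/M=d^{1+\gamma}$,
\begin{equation}\label{eq:tail1}
\Pr\big[\nabla^2(Q-m\|\cdot\|^r)(x)[y]^2\le-\tau\big]\le2e^{-cd^{1+\gamma}} .
\end{equation}

Now fix $x\in\B$ and let $Y_e(x)=\min\{\ip{w_e,x}^r,\tau^r\}$. Since $r\ge4$, we have $Y_e\le\tau^2\ip{w_e,x}^2$. Write $\ip{w_e,x}=\sqrt{2/d}\,\|x\|g$ with $g$ standard normal. For $|\zeta|\le d/(8\tau^2)$,
\[
\Ex\big[Y_e^2e^{|\zeta|Y_e}\big]\le(2/d)^r\,\Ex\big[g^{2r}e^{g^2/4}\big]\le Cd^{-r},\qquad\text{so}\qquad\Ex e^{\zeta Y_e}\le\exp(\zeta\Ex Y_e+C\zeta^2d^{-r}).
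\]
Chernoff's bound with $\zeta=\pm c'd^{1+2\gamma}$, for a small constant $c'$, gives
\begin{equation}\label{eq:tail2}
\Pr\Big[\Big|\sum_e(Y_e-\Ex Y_e)\Big|\ge\tau\Big]\le4\exp\big(-|\zeta|\tau/2+CM\zeta^2d^{-r}\big)\le4e^{-cd^{1+\gamma}} .
\end{equation}
Gaussian tails also give $|\sum_e\Ex Y_e-m\|x\|^r|\le CMe^{-c\tau^2d}=o(\tau)$.

Under \eqref{eq:orth} we have $\|w_e\|\le2$, so the functions of $x$ and $y$ above are $d^C$-Lipschitz. A union bound over nets of size $\exp(O(d\log d))$ therefore makes \eqref{eq:tail1} and \eqref{eq:tail2} uniform. With probability $1-o(1)$,
\[
\nabla^2(Q-m\|\cdot\|^r)(x)\succeq-2\tau I\quad(\|x\|=1),\qquad\Big|\sum_eY_e(x)-m\|x\|^r\Big|\le2\tau\quad(x\in\B).
\]
Define $P(x)=Q(x)-(m-\tau)\|x\|^r$. The Hessian of $\|x\|^r$ is at least $rI$ on the unit sphere, so $P$ is convex by homogeneity. Moreover,
\[
\Big|P(x)-\sum_e\big(\ip{w_e,x}^r-\tau^r\big)_+\Big|\le3\tau\qquad(x\in\B).
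\]
This gives (P2), and with \eqref{eq:test} it gives (P3). With \eqref{eq:active} it gives $|P|\le C$ on $\B$. By polarization, the symmetric $r$-linear form of $P$ is bounded by a constant. This proves (P1) for derivatives of all orders.

\emph{Case 3: $q<p$ and $r=2$.} Take $P(x)=\sum_e\ip{w_e,x}^2$, for which (P2) is immediate. Now $|E|\le d^{1-3\gamma}$. The Gaussian matrix of each matching thus has operator norm $O(1)$ with probability $1-o(1)$, which gives (P1).

Fix a closed set $X$. At most $4k$ edges use its codewords, and by \eqref{eq:test} they contribute at most $4k\tau^2\le\tau$ to $P(x_X)$. The other edges are independent of $x_X$. Those in one matching contribute $2\|x_X\|^2/d$ times a chi-square variable with at most $d^{1-3\gamma}$ degrees of freedom. This variable exceeds $\tau d$ with probability at most $\exp(-cd^{1-\gamma})$. A union bound over the $\exp(O(k\ell))$ choices of $X$ gives (P3).
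\end{proof}

\subsection{Minimizers reveal paths}
Two parties, Alice and Bob, will each hold an input. A \emph{chain} is a sequence of codewords $\xi_0,\dots,\xi_k$ with three properties. First, $\xi_i$ belongs to a vertex in layer $i$. Second, each consecutive pair is used by an edge of one of the parties. Third, some set $X$ containing the sequence is closed for both inputs. Put $\sigma=k^{-1/2}$ and $\lambda=(10^{-3}k^{-3/2})^q$.

\begin{lemma}\label{lem:reveal}
Assume \eqref{eq:orth}. Suppose that two inputs are realized by $P_A$ and $P_B$ and have a chain. Let
\[
F(x)=P_A(x)+P_B(x)-\lambda\ip{\xi_0,x}+2\lambda\sigma\|x\|^2 .
\]
Then every $x\in\R^d$ with $F(x)\le\min F+\lambda\sigma/100$ satisfies $x\in\B$ and $\ip{\xi_k,x}\ge\sigma/100$.
\end{lemma}
\begin{proof}
Let $x\in\B$, $t_i=\ip{\xi_i,x}$ and $1\le j\le k$. In (P2), keep only the first $j$ edges of the chain. Using $u^r\ge\lambda u-\lambda^{r/q}$ for $u\ge0$, we get
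\[
P_A(x)+P_B(x)\ge\lambda(t_0-t_j)-k\lambda^{r/q}-Ck\tau .
\]
Here $k\lambda^{r/q}=10^{-3}\lambda\sigma$ and $k\tau=o(\lambda\sigma)$. Hence
\begin{equation}\label{eq:Flow}
F(x)/(\lambda\sigma)\ge-t_j/\sigma+2\|x\|^2-0.002 .
\end{equation}
If $\|x\|=1$, then \eqref{eq:bessel} gives some $j$ with $t_j\le\sqrt2\sigma$, so $F(x)>0$. As $F$ is convex and $F(0)=0$, it is positive outside $\B$. On the other hand, (P3), \eqref{eq:orth} and \eqref{eq:test} give
\[
F(x_X)/(\lambda\sigma)\le-\tfrac1{16}+\tfrac2{64}+o(1)\le-0.03 .
\]
A point $x$ as in the statement thus has $F(x)\le-0.02\lambda\sigma$ and lies in $\B$. Now apply \eqref{eq:Flow} with $j=k$.
\end{proof}

For $x\in\B$, let $\Lambda(x)$ be the list of vertices in layer $k$ that have a codeword $\xi$ with $\ip{\xi,x}\ge\sigma/100$. For $x\notin\B$, let $\Lambda(x)$ be empty. By \eqref{eq:bessel}, $|\Lambda(x)|\le2\cdot10^4k$. An approximate minimizer therefore yields a short list that contains the last vertex of the chain.

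\subsection{Following a path takes many messages}
For deterministic protocols the edges are public and the labels are private. Join the vertex $\alpha u$ of layer $i-1$ to the vertex $u\alpha'$ of layer $i$, for all $u\in\{0,1\}^{h-1}$ and all bits $\alpha,\alpha'$. These edges belong to Alice's set $E_A$ if $i$ is odd, and to Bob's set $E_B$ if $i$ is even. Each of the two sets is a union of vertex-disjoint $4$-cycles, and hence of two matchings.

The two \emph{siblings} of a vertex are obtained by flipping its first bit or its last bit. Fix $v_0$ in layer $0$. Labelings $a,a'$ \emph{isolate} a forward path $v_0,v_1,\dots,v_j$ if they agree at $v_1,\dots,v_j$ and disagree at every sibling of these $j$ vertices.

An isolated path of length $k$ gives a chain for $(E_A,a)$ and $(E_B,a')$. To see this, consider the $4$-cycles that contain the edges of the path. Their vertices are path vertices and their siblings. Let $X$ consist of the codewords used on each of these cycles by its owner, so that $|X|\le4k$. Suppose that an edge uses a codeword of one of these cycles. If the edge has the same owner, it lies on that cycle. If not, the two labels agree at the shared vertex, which is then on the path, so the edge lies on another of these cycles. Thus $X$ is closed for both inputs.

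\begin{lemma}\label{lem:det}
Let $k=Rh$, $h\ge2$, $\ell\ge10$ and $R(B+5)\le W\ell/(200h)$. Let $\mathcal Z$ contain at least half of $\Sigma^V$. Alice and Bob hold $a,a'\in\mathcal Z$ and deterministically exchange $R$ alternating messages of $B$ bits. Then there are a transcript and at least $W/8$ vertices in layer $k$ such that each of these vertices ends an isolated path for some pair $(a,a')$ with that transcript.
\end{lemma}
\begin{proof}
For $T\subseteq V$ and nonempty $Z\subseteq\Sigma^T$, define the deficiency $\df(Z)=\ell|T|-\log_2|Z|\ge0$. Write $Z|_S$ for the projection of $Z$ onto $S\subseteq T$. Projection does not increase the deficiency.

A \emph{segment} from a vertex consists of the next $h$ vertices of a forward path from it. There are $W$ such segments, and their ends are distinct. For a segment $s$, let $\partial s$ be the set of the $2h$ siblings of its vertices. Call $s$ \emph{available} if $s\cup\partial s\subseteq T$.

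After $j$ messages, we maintain a path from $v_0$ to layer $jh$, two sets $\mathcal A,\mathcal A'\subseteq\mathcal Z$, a set $U$ of discarded vertices, and a nonempty set $Z\subseteq\Sigma^T$. Here $T$ consists of the vertices beyond layer $jh$ that are not in $U$. The following properties will hold.
\begin{enumerate}
\item[(a)] All pairs in $\mathcal A\times\mathcal A'$ isolate the path and produce the same first $j$ messages. Also $Z\subseteq\mathcal A|_T\cap\mathcal A'|_T$.
\item[(b)] $\df(Z)+\frac{\ell}{4h}|U|\le1+j(B+4)$.
\item[(c)] $\df(Z)-\df(Z|_{T\setminus S})\le\ell/2+3$ for every $S\subseteq T$ with $|S|=2h$.
\item[(d)] If $j<R$, at least $W/2$ segments from the end of the path are available.
\end{enumerate}
For $j=0$, take $\mathcal A=\mathcal A'=\mathcal Z$, $U=\emptyset$ and $Z=\mathcal Z|_T$. For the inductive step, suppose that Alice sends message $j+1$. The case of Bob is symmetric.

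\emph{Most labelings allow many continuations.} Let $s$ be an available segment from the end of the path. Call $z\in Z$ \emph{flexible} for $s$ if some $z'\in Z$ differs from $z$ exactly on $\partial s$. Partition $\Sigma^T$ into orbits under adding one common element of $\Sigma$ to all coordinates in $\partial s$. If $z$ is not flexible, it is the only element of $Z$ in its orbit. By (c), the number of such $z$ is at most
\[
\big|Z|_{T\setminus\partial s}\big|\cdot2^{\ell(2h-1)}\le2^{3-\ell/2}|Z|\le|Z|/4 .
\]
By Markov's inequality and (d), at least half of the elements of $Z$ are flexible for at least $W/4$ segments.

\emph{Fixing the message.} Extend each of these elements to a member of $\mathcal A$. Classify the elements by the message that Alice then sends and by their labels on the vertices of $T$ in the next $h$ layers. Let $Z_0$ be a largest class, and replace $\mathcal A$ by the chosen extensions of its members. Let $T_1$ be the part of $T$ beyond layer $(j+1)h$. Projection onto $T_1$ is injective on $Z_0$, so
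\[
\df(Z_0|_{T_1})\le\df(Z)+B+1 .
\]
Choose $U'\subseteq T_1$ to minimize $\df(Z_0|_{T_1\setminus U'})+\frac\ell{4h}|U'|$. Add $U'$ to $U$, replace $T$ by $T_1\setminus U'$, and put $Z_1=Z_0|_T$. Comparing $U'$ with $\emptyset$ and with $U'\cup S$ gives
\begin{equation}\label{eq:clean}
\df(Z_1)+\tfrac\ell{4h}|U|\le1+j(B+4)+B+1,\qquad\df(Z_1)-\df(Z_1|_{T\setminus S})\le\ell/2\quad(|S|=2h).
\end{equation}
So far, no choice depends on how the path will be continued.

\emph{Continuing the path.} For each previously available segment $s$, let $Z_s\subseteq Z_1$ consist of the projections of the members of $Z_0$ that are flexible for $s$. Then $\sum_s|Z_s|\ge|Z_1|W/4$. Hence at least $W/8$ segments satisfy $|Z_s|\ge|Z_1|/8$.

Take any of these segments, append it to the path, and replace $Z$ by $Z_s$. All members of $\mathcal A$ now have the same labels on $s\cup\partial s$. Keep those members of $\mathcal A'$ that agree with these labels on $s$ and disagree with them at every vertex of $\partial s$. Each element of $Z_s$ is the projection of a partner $z'$ from the definition of flexibility. This partner extends to a member of the old $\mathcal A'$, and that member is kept. Thus (a) holds. Since $Z_s\subseteq Z_1$ and $\df(Z_s)\le\df(Z_1)+3$, properties (b) and (c) follow from \eqref{eq:clean}.

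If $j+1=R$, all these choices of $s$ have the same transcript, and the lemma follows. Otherwise we must choose $s$ so that (d) holds. Take a uniform vertex in layer $(j+1)h$ and a uniform segment from it. Each vertex of this segment, and each of its siblings, is uniform in its layer. The segment is therefore unavailable with probability at most $3|U|/W$. By Markov's inequality, at most $6|U|$ starting vertices violate (d). Property (b) gives $|U|\le W/50$, so $6|U|<W/8$. One of the choices of $s$ therefore satisfies (d).
\end{proof}

For randomized protocols we keep the labels public and make the edges private. We need the following version of the pointer chasing bound of \cite{nw} for permutations.

\begin{lemma}\label{lem:rand}
Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $\{0,1\}^h$. Alice knows those of odd index and Bob those of even index. Fix $v_0$ and let $v_i=\pi_i(v_{i-1})$. Suppose that they deterministically exchange $k-1$ alternating messages of $B$ bits, starting with Alice. Then a list of at most $L$ elements determined by the transcript contains $v_k$ with probability at most $L/W+k\sqrt{k(B+h)/W}$.
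\end{lemma}
\begin{proof}
Let $\mathrm{KL}$ denote relative entropy with respect to the uniform law. Carlen, Lieb and Loss \cite{cll} prove that a $W\times W$ matrix with columns $y_u$ has permanent at most $W!\,W^{-W/2}\prod_u\|y_u\|$ in absolute value. For a random permutation $\pi$, take $y_u(v)=\sqrt{W\Pr[\pi(u)=v]}$. The mean of $\prod_uy_u(\pi'(u))$ over a uniform permutation $\pi'$ is then at most $1$. The variational formula for relative entropy gives
\begin{equation}\label{eq:cll}
\mathrm{KL}(\pi)\ge\Ex\sum_u\ln y_u(\pi(u))=\frac12\sum_u\mathrm{KL}(\pi(u)).
\end{equation}

Let the sender of message $i$ append $v_i$ to it, and let $H_i$ be the first $i$ extended messages. The inputs that produce a given $H_i$ form a product set, so the two inputs are independent given $H_i$. Let $\delta_i$ be the expected total variation distance between the law of $v_i$ given $H_{i-1}$ and the uniform law. Then $\delta_1=0$.

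Let $t(H_{i-1},u)\in[0,1]$ be the distance from uniform of the law of $\pi_{i+1}(u)$ given $H_{i-1}$. The sender of message $i$ does not hold $\pi_{i+1}$, so this permutation has the same law given $H_i$ as given $H_{i-1}$. Hence
\[
\delta_{i+1}=\Ex\,t(H_{i-1},v_i)\le\delta_i+\frac1W\sum_u\Ex\,t(H_{i-1},u)\le\delta_i+\sqrt{I(\pi_{i+1};H_{i-1})/W}.
\]
The last step uses the inequalities of Pinsker and Jensen together with \eqref{eq:cll}. The mutual information is at most $k(B+h)$. Thus $\delta_k\le k\sqrt{k(B+h)/W}$, and the list contains $v_k$ with probability at most $L/W+\delta_k$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Call $\mathcal G$ \emph{$\Delta$-separated}, for an integer $\Delta\ge1$, if it has two sets of at least $n/4$ nodes at distance at least $\Delta$ from each other. Paths, cycles, stars and square grids have this property with $\Delta$ proportional to $D$.

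\begin{theorem}\label{thm}
For every integer $p\ge1$ and real $b\ge1$, there are $c,C>0$ such that the following holds under Assumptions~\ref{a:graph}--\ref{a:smooth}, with $q=\min\{p,2\lfloor b/2\rfloor+1\}$ and $K=(\eps+\mu)^{-2/(3q+1)}$.

\noindent(i) Upper bound. Algorithm~\ref{alg} solves \eqref{eq:problem} deterministically with
\[
N\le C\,D\,K\log^4(nd/\eps).
\]
(ii) Deterministic lower bound. If $\mathcal G$ is $\Delta$-separated and $d\ge(2nK)^C$, every deterministic protocol that solves \eqref{eq:problem} has
\[
N\ge\Delta\,(cK/\log d-1).
\]
(iii) Randomized lower bound. Under the conditions of (ii), if $\lfloor b\rfloor$ is even or $q=p$, every randomized protocol that solves \eqref{eq:problem} has
\[
N\ge\Delta\,(cK-1).
\]
If $q<p$, the lower bounds hold even when every $f_i$ is a convex polynomial of degree at most $q+1$.
\end{theorem}

\begin{proof}
The first step proves (i). The second reduces the lower bounds to two-party problems, which the last two steps treat.

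\emph{\textbf{Step 1: Each outer iteration halves the error bound.}}
Initially $f(0)-f(x^*)\le1$. Suppose that $f(x_0)-f(x^*)\le\eta$, so that $\|x_0-x^*\|\le\rho$. Suppose also, for a contradiction, that $f(x_J)-f(x^*)>\eta/2$. The choice of $\delta$ makes the errors in \eqref{eq:descent} and \eqref{eq:couple} satisfy $C(J+1)\delta\le\eta/4$. These two inequalities then give $\ip{g_t,z_t-x^*}\ge\eta/4$ for every $t$. Expanding $\|z_{t+1}-x^*\|^2$ and summing over $t$ yields
\[
\frac\eta4\sum_{t<J}\frac1{\|g_t\|}\le\sum_{t<J}\frac{\ip{g_t,z_t-x^*}}{\|g_t\|}\le\rho\sqrt J .
\]
At least half of the indices therefore have $\|g_t\|\ge\eta\sqrt J/(8\rho)$. Summing \eqref{eq:descent} gives
\[
\frac J2\Big(\frac{\eta\sqrt J}{8\rho}\Big)^{r/q}\le2\eta,\qquad\text{so}\qquad J^{(3q+1)/2}\le\frac{C\rho^r}{\eta}\le\frac{C\rho^2}{\eta}\le\frac C{\eps+\mu}.
\]
This is false if the constant in $J=\lceil CK\rceil$ is large enough.

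After the last outer iteration the error is at most $\eps/2$, and rounding adds at most $\eps/2$. There are $O(\log(1/\eps))$ outer iterations, and $\log(1/\delta)=O(\log(1/\eps))$. By Lemma~\ref{lem:search}, the algorithm makes $O(K\log^3(1/\eps))$ queries. Each takes $O(D\log(nd/\eps))$ rounds, which proves (i).

\emph{\textbf{Step 2: Reduce the network to two parties.}}
Let $\mathcal V_A,\mathcal V_B$ be the two separated sets of nodes. Fix codewords satisfying \eqref{eq:orth} and make them public. Alice chooses a function $P_A$ that realizes her input, or $P_A=0$ if there is none. Bob chooses $P_B$ in the same way. Let $\xi_0$ be Alice's codeword at $v_0$, and set
\[
f_i(x)=c_0\Big[2\lambda\sigma\|x\|^2+\mathbf 1_{i\in\mathcal V_A}\frac n{|\mathcal V_A|}\big(P_A(x)-\lambda\ip{\xi_0,x}\big)+\mathbf 1_{i\in\mathcal V_B}\frac n{|\mathcal V_B|}P_B(x)\Big].
\]
Then $f=c_0F$. By (P1), Assumption~\ref{a:smooth} holds for a small constant $c_0$. Since $\lambda\sigma=10^{-3q}k^{-(3q+1)/2}$, there is a constant $c_1\in(0,1]$ such that
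\begin{equation}\label{eq:k}
k\le c_1K\quad\Longrightarrow\quad\eps+\mu\le c_0\lambda\sigma/100 .
\end{equation}
For such $k$, the hypothesis $d\ge(2nK)^C$ makes $d$ large and bounds $n$ and $k$ by $d^{1/C}$. Section~\ref{sec:hard} therefore applies. If the inputs are realizable and have a chain from $\xi_0$, then \eqref{eq:k} and Lemma~\ref{lem:reveal} give Assumption~\ref{a:convex}. They also show that $\Lambda(x)$ contains the last vertex of the chain for every $\eps$-minimizer $x$ of $f$.

The parties simulate an $N$-round protocol as follows. Suppose that both know all strings sent up to round $t$. By induction on $j\ge1$, Alice can compute the strings sent in round $t+j$ by all nodes at distance at least $j$ from $\mathcal V_B$. She can thus tell Bob everything that $\mathcal V_A$ sends in rounds $t+1,\dots,t+\Delta$. Bob replies with the same information for $\mathcal V_B$. The other nodes have public functions, so both parties now know all strings up to round $t+\Delta$.

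After $\lfloor N/\Delta\rfloor$ such exchanges, fewer than $\Delta$ rounds remain. Alice can then compute the output $x$ of a fixed node in $\mathcal V_A$ by herself, and she sends $\Lambda(x)$. The simulation has
\[
R=2\lfloor N/\Delta\rfloor+1
\]
alternating messages. Each has at most $n^3d^b+Ck\log d\le B:=\lceil d^{b+\gamma/2}\rceil$ bits.

\emph{\textbf{Step 3: Bound deterministic protocols.}}
Take $\omega=b-1+9\gamma$. If $q<p$, then $b-1<q$, so \eqref{eq:omega} holds for small $\gamma$. Put $k=Rh$ and suppose that $k\le c_1K$. Let $\mathcal Z$ be the set of labelings $a$ for which both $(E_A,a)$ and $(E_B,a)$ are realizable. Averaging Lemma~\ref{lem:real} over $a$, we can fix codewords that satisfy \eqref{eq:orth} and for which $\mathcal Z$ contains at least half of $\Sigma^V$.

Since $W\ell\ge d^{b+2\gamma}/4$, Lemma~\ref{lem:det} applies to the simulation. Every isolated path gives a chain, and the list $\Lambda(x)$ is part of the transcript. Some such list must therefore contain $W/8\ge d^{9\gamma}/16$ vertices. This exceeds $2\cdot10^4k$, a contradiction. Hence $Rh>c_1K$, which proves (ii).

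\emph{\textbf{Step 4: Bound randomized protocols.}}
Take $\omega=b+2\gamma$. If $q<p$ and $\lfloor b\rfloor$ is even, then $q=\lfloor b\rfloor+1>b$, so \eqref{eq:omega} holds for small $\gamma$. Put $k=R+1$ and suppose that $k\le c_1K$. Set all labels to zero. Join layer $i-1$ to layer $i$ by a uniform permutation $\pi_i$, and give these edges to Alice for odd $i$ and to Bob for even $i$. The codewords on the path from $v_0$ form a closed set for both inputs, so they are a chain.

By Lemma~\ref{lem:real} and averaging, we can fix codewords satisfying \eqref{eq:orth} for which both inputs are realizable with probability $1-o(1)$. We can then fix the shared random bits so that $v_k\in\Lambda(x)$ with probability at least $2/3-o(1)$. But $W\ge d^{b+2\gamma}/2$, so Lemma~\ref{lem:rand} bounds this probability by $o(1)$. Hence $R+1>c_1K$, which proves (iii).

When $q<p$, all local functions used in Steps 3 and 4 are polynomials of degree at most $r=q+1$.
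\end{proof}

We close by comparing Theorem~\ref{thm} with existing methods. A discretization of the dual heavy-ball ODE as in \cite{source}, with polylogarithmically many bits per transmitted entry, is a protocol with $b<2$. By (ii), no choice of integrator and no order of smoothness improves the exponent in $(\eps+\mu)^{-1/2}$. On paths and cycles, $\Delta$ is of the order of the square root of the condition number of the Laplacian, which is the network factor in \cite{scaman,uribe}.

For $p\ge3$ and messages of the size of a Hessian, (iii) shows that the $N^{-5}$ rate of \cite{search} is optimal among all protocols, including randomized ones. More generally, if $q<p$, the hard functions satisfy Assumption~\ref{a:smooth} for all orders at once. Further smoothness is then of no use to a deterministic protocol until the message size reaches $d^{q+1}$. At that size, a node can send all coefficients of the hard polynomial in logarithmically many rounds.

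\section{Conclusions and Future Work}\label{sec:concl}
We have determined the optimal deterministic exponent of distributed convex optimization for every order of smoothness and every polynomial message size. The exponent changes only when the message size crosses an even power of the dimension. Gradients and even-order derivatives attain it, and no other encoding of the local functions does better.

Our randomized bound does not match the upper bound when $\lfloor b\rfloor$ is odd and smaller than $p$. In that range, part (iii) applied with the exponent $\lfloor b\rfloor+1$ shows only that randomization can gain at most one step of the staircase. Lemma~\ref{lem:det} does not extend, because random fingerprints can compare labels cheaply. We have also not optimized the logarithmic factors or the power in the condition on $d$, and the trade-off in moderate dimension remains to be found.

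\end{document}
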